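# Invariant quantile regression across levels and bandwidths: identification under noise interventions and the rigidity of smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant quantile regression selects variables by requiring a smoothed linear quantile fit to agree across environments. Its existing guarantees assume that spurious variables break this agreement. We ask what agreement implies when it persists over a range of levels or bandwidths, for fits with an intercept and a Gaussian kernel.

We first study two environments of an acyclic linear structural model with random coefficients and an unconfounded response. The second environment adds centered noise to covariates that include the children of the response. If this noise is unbounded in both directions on the children, the causal quantile coefficients are the lowest-risk unsmoothed fit that is invariant at all levels. This needs only first moments and no faithfulness condition, and its analogue for the conditional mean is false. With constant effects and sub-Gaussian covariates, the smoothed population criterion with a large penalty identifies the causal slopes at all but isolated levels.

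We then show that smoothed fits are rigid. With one sub-Gaussian covariate and an integrable response, the coefficients on an open set of levels and bandwidths, together with the covariate mean, determine the entire joint distribution unless the slope is constant. In linear quantile models with bounded covariates of any dimension, every covariate shift other than a reweighting of design blocks generically separates the fits by exactly the order of the squared bandwidth.

## 1 Introduction

Data from several experimental conditions can separate causal relationships from associations that merely predict well. The usual approach looks for a regression that is the same in every environment. Its weak point is that a spurious regression may also be stable, because changes in different parts of the system cancel. Such cancellations are commonly excluded by assumption.

Fu and Jiang (2026) brought this approach to quantile regression. Their kernel-smoothed invariant quantile regression (KS-IQR) fixes a level $\tau$ and a bandwidth $h$, and penalizes disagreement between the linear fits of different environments. Their finite-sample theory assumes that no set containing an endogenous variable has an invariant fit. They also observe that smoothing may disturb the invariance of the true set, and bound the disturbance by $O(h^2)$.

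Unlike least squares, this method produces a two-parameter family of fits. What does it mean for the fits to agree over a range of $\tau$, or of $(\tau,h)$? Agreement over levels turns out to exclude cancellations under noise interventions. Agreement over both parameters is far more restrictive: with one covariate, it can force the environments to coincide.

### 1.1 Related Work

Peters et al. (2016) prove identifiability in linear Gaussian models from invariance of the residual distribution. Under additive interventions, Rothenhäusler et al. (2019) use invariance of inner products, and Wang et al. (2024) use equality of squared-error risks; see also Krueger et al. (2021). These are the closest precedents for Section 3.1, and the idea of comparing risks across noise interventions comes from this literature. They target a single coefficient vector and need second moments. When noise is added to a parent with a quantile-specific effect, the residual variance of the causal regression changes, so neither its residual distribution nor its squared-error risk is invariant.

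Fan et al. (2024) require invariance only of the least-squares coefficients, under an identification condition. Gu et al. (2024) treat nonparametric conditional means under nondegenerate interventions. For quantiles, Fu and Jiang (2026) pass from linear scores to conditional quantiles through a complete family of covariate laws, and verify their identification condition in one example. We use two environments and let the level vary.

The leading bias of smoothed quantile regression is known (Fernandes et al., 2021; He et al., 2023). It is also known that misspecified regression functionals depend on the covariate law (Buja et al., 2019). Sections 3.2 and 3.3 address the inverse question of how much of the law the fits determine. Spatial quantiles determine a distribution (Koltchinskii, 1997), but we know of no comparable result for linear regression quantiles. Our proof uses Sturm's analysis of multiple zeros of the heat equation (see Angenent, 1988) and a Cramér–Wold argument with restricted directions (see Cuesta-Albertos et al., 2007).

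### 1.2 Model Formulation and Our Contributions

In environment $e$, let $(x^{(e)},y^{(e)})\sim\mu^{(e)}$, where $x^{(e)}\in\mathbb R^p$ and $x_1^{(e)}\equiv1$. For $h\ge0$, define

$$\mathsf R^{(e)}_{h,\tau}(\beta)=\mathbb E\,\rho_\tau\big(y^{(e)}-\beta^\top x^{(e)}+hZ\big),\qquad \rho_\tau(v)=\tau v+(-v)_+,$$

where $Z$ is an independent standard normal variable. Given positive weights $\omega^{(e)}$, the pooled risk is $\mathsf R_{h,\tau}=\sum_e\omega^{(e)}\mathsf R^{(e)}_{h,\tau}$. For $h>0$, the population KS-IQR criterion is

$$\mathsf Q_{h,\tau}(\beta;\gamma)=\mathsf R_{h,\tau}(\beta)+\gamma\,\mathsf J_{\{1\}\cup\operatorname{supp}(\beta)}(\beta),\qquad \mathsf J_S(\beta)=\sum_e\omega^{(e)}\big\|\nabla_S\mathsf R^{(e)}_{h,\tau}(\beta)\big\|_2^2 .$$

This is the criterion of Fu and Jiang with the intercept score always included. Section 4 shows why the convention matters. Our contributions are as follows.

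- **Identification without faithfulness.** In linear structural models with centered noise interventions that reach all children, invariance across levels identifies the causal coefficients (Theorem 3.1). The argument also yields an estimator that is consistent at any given level under first moments (Corollary 3.2).
- **Smoothed fits determine the environment.** With one sub-Gaussian covariate and a nonconstant slope, the fits and the covariate mean determine the joint law (Theorem 3.3). For light-tailed linear quantile models with one covariate, we list all cases of exact invariance on an open set of $(\tau,h)$ (Theorem 3.4).
- **Exact order of the disturbance.** For bounded covariates of any dimension, we characterize the shifts that smoothing never detects. All others generically produce a discrepancy of order $h^2$ (Theorem 3.5).

**Notation:** Every set $S\subseteq\{1,\dots,p\}$ contains the index $1$. The slopes are the coefficients other than $\beta_1$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. A subset of $(0,1)$ is *discrete* if it has no accumulation point in $(0,1)$; such a set is countable. The superscript $(e)$ is omitted when no confusion can arise. All proofs are in the Supplementary Material.

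## 2 Problem Setup and Invariance across Levels

**Assumption 2.1.** In each environment, $\mathbb E(\|x\|_2+|y|)<\infty$, and $x$ is not concentrated on a proper linear subspace.

**Assumption 2.2.** In each environment, $\mathbb E\exp(c\|x\|_2^2)<\infty$ for some $c>0$.

Assumption 2.1 is in force throughout. It makes each risk convex and coercive, and strictly convex when $h>0$. Assumption 2.2 is used only where stated. It follows from Assumption 4.2 of Fu and Jiang.

Let $r_S^{(e)}(\tau,h)$ be the minimum of $\mathsf R^{(e)}_{h,\tau}$ over vectors supported in $S$, and let $\beta_S^{(e)}(\tau,h)$ be a minimizer.

**Definition 2.1 (Invariance at $(\tau,h)$).** A set $S$ is *invariant at* $(\tau,h)$ if one vector attains $r^{(e)}_S(\tau,h)$ in every environment.

For $h=0$ and $h>0$, these are the $\tau$-QR-invariant and $\tau$-SQR-invariant properties of Fu and Jiang, except that we allow coefficients in $S$ to vanish.

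**Proposition 2.1.** *For every $S$, every $h\ge0$ and any choice of minimizers,*

$$r_S^{(e)}(\tau,h)=\int_0^\tau\big\{\mathbb Ey^{(e)}-\beta_S^{(e)}(s,h)^\top\mathbb Ex^{(e)}\big\}\,ds. \tag{2.1}$$

*Under Assumption 2.2, $\beta_S^{(e)}$ is real analytic on $(0,1)\times(0,\infty)$.*

Identity (2.1) is an envelope formula. It is closely related to the monotonicity of regression quantiles at the mean design point (Bassett and Koenker, 1982), and it does not need a correctly specified model. Its role here is that, when environments share their means, invariance of the coefficients across levels implies invariance of the risk.

## 3 Theoretical Analysis

### 3.1 Identification from Two Environments

Write $V=(x_2,\dots,x_p,y)^\top$.

**Assumption 3.1 (Noise Intervention).** For $e\in\{1,2\}$,

$$V^{(e)}=BV^{(e)}+\varepsilon+\zeta^{(e)},$$

where $B$ is a bounded random matrix that is strictly lower triangular in a fixed, unknown order. Moreover:

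(a) The equation for the response is $y=\beta^*(U)^\top x$, where $U$ is uniform on $(0,1)$ and $\beta^*$ is continuous. In both environments, $s\mapsto\beta^*(s)^\top x$ is almost surely strictly increasing.

(b) The remaining rows of $B$ and entries of $\varepsilon$, collected in $W$, are independent of $U$. Their joint law is arbitrary and common to both environments.

(c) We have $\zeta^{(1)}=0$. The vector $\zeta=\zeta^{(2)}$ is independent of $(U,W)$, has mean zero, and vanishes outside a set $\mathcal I$ of covariates. The vector $\zeta_{\mathcal I}$ is not concentrated on a proper subspace.

(d) The set $\mathcal I$ contains every child of $y$, that is, every $j$ with $\mathbb P(B_{jy}\ne0)>0$.

**Assumption 3.2.** The variable $w^\top\zeta$ is unbounded above and below for every vector $w$ with $w_j\ne0$ for some child $j$.

Under Assumption 3.1, the invariant quantile model of Fu and Jiang holds at every level, with parameter $\beta^*(\tau)$. The covariates may be confounded with one another. Assumption 3.2 holds, for example, if the coordinates of $\zeta$ are independent and those on the children are Gaussian, or Student with finite mean.

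Both environments have the same means. Writing $\bar x=\mathbb Ex$, identity (2.1) gives

$$\Delta_S(\tau,h):=r_S^{(2)}(\tau,h)-r_S^{(1)}(\tau,h)=\int_0^\tau\bar x^\top\big\{\beta_S^{(1)}(s,h)-\beta_S^{(2)}(s,h)\big\}\,ds. \tag{3.1}$$

As in Fu and Jiang, a variable $j$ is *endogenous at level* $\tau$ if

$$\sum_e\omega^{(e)}\mathbb E\Big[\big\{\mathbb 1(y^{(e)}\le\beta^*(\tau)^\top x^{(e)})-\tau\big\}x_j^{(e)}\Big]\ne0 .$$

**Theorem 3.1 (Identification).** *Let Assumption 3.1 hold.*

*(i) The set formed by the intercept and the parents of $y$ is invariant at $(\tau,0)$ for all $\tau$, with fit $\beta^*(\tau)$. Conversely, let Assumption 3.2 hold, and let $S$ be invariant at $(s,0)$ for all $s<\tau$, or merely satisfy $\Delta_S(\tau,0)=0$. Then every $\beta$ supported in $S$ satisfies*

$$\mathsf R_{0,\tau}(\beta)\ge\mathsf R_{0,\tau}(\beta^*(\tau)),$$

*with equality only if $\beta=\beta^*(\tau)$.*

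*For the remaining parts, let Assumption 2.2 hold and fix $h>0$. There is a discrete set $\mathcal T_h$ such that the following statements hold for every $\tau\notin\mathcal T_h$.*

*(ii) Suppose that the slopes of $\beta^*$ are constant. For all sufficiently large $\gamma$, the criterion $\mathsf Q_{h,\tau}(\cdot\,;\gamma)$ has a unique minimizer on $\mathbb R^p$, and its slopes are the causal ones. If $\mathcal I=\{2,\dots,p\}$, then $\mathsf J_S$ is bounded away from zero on bounded sets of vectors supported in $S$, for every $S$ containing a variable endogenous at level $\tau$.*

*(iii) Suppose that some slope of $\beta^*$ varies with the level, and that $\mathcal I$ contains every covariate with this property. Then no set is invariant at $(\tau,h)$.*

Part (i) identifies $\beta^*(\cdot)$ as the lowest-risk fit that is invariant at all levels. It covers parents whose average effect is zero and parents that act only in a tail.

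The last statement of part (ii) is the identification condition of Fu and Jiang (their Assumption 4.5), under our intercept convention. No values of the structural parameters are excluded. The exceptions concern only the level, which the analyst chooses, and a level drawn from a continuous distribution avoids them with probability one.

Part (iii) shows that smoothing destroys exact invariance when the variables with quantile-specific effects are perturbed. Identification can still be carried out with a vanishing bandwidth, by penalizing the risk difference in (3.1). Let $\hat r_S^{(e)}$ be the minimum over vectors supported in $S$ of the empirical risk at level $\tau$ and bandwidth $h_n$, computed from $n$ i.i.d. observations in environment $e$. Choose

$$\hat S\in\arg\min_S\big\{\hat r_S^{(2)}+\gamma\big(\hat r_S^{(2)}-\hat r_S^{(1)}\big)\big\},$$

and let $\hat\beta$ attain $\hat r^{(2)}_{\hat S}$.

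**Corollary 3.2.** *Let Assumptions 3.1 and 3.2 hold, and fix any $\tau\in(0,1)$. If $\gamma$ is a sufficiently large constant and $h_n\to0$, then $\hat\beta\to\beta^*(\tau)$ almost surely.*

**Remark 3.1.** A common minimizer for several environments also minimizes the risk of any mixture of them. Environment 2 may therefore be a mixture, for instance of experiments that each perturb one child.

### 3.2 Smoothed Fits Determine the Joint Distribution

We now drop Assumption 3.1 and consider finitely many arbitrary environments. In this subsection, $x$ denotes a single scalar covariate, and the fit is $a(\tau,h)+b(\tau,h)x$.

**Theorem 3.3 (Rigidity).** *Let Assumption 2.2 hold. Suppose that the fit is the same in all environments on a nonempty open subset of $(0,1)\times(0,\infty)$. Then exactly one of the following holds.*

*(a) The slope is a constant $b$, the law of $y-bx$ is common to all environments, and $\mathbb E[x\mid y-bx]=\mathbb Ex$ in each of them.*

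*(b) The slope varies with $\tau$, and $\sum_ec_e\mu^{(e)}=0$ whenever $\sum_ec_e=\sum_ec_e\mathbb Ex^{(e)}=0$.*

*Conversely, the two distributional conditions in (a) imply that the fit is invariant, with slope $b$, at every $\tau$ and every $h>0$.*

In case (b), two environments with the same covariate mean have the same joint distribution. Among any three environments, one is a mixture of the other two. Thus a family of straight-line fits, together with one number, encodes an arbitrary nonlinear dependence as well as the law of the covariate.

Unsmoothed regression quantiles have no such property. They do not depend on the covariate law at all in the linear quantile model

$$y=a^*(U)+b^*(U)x,\qquad U\sim\mathrm{Unif}(0,1)\text{ independent of }x. \tag{3.2}$$

Here $a^*$ and $b^*$ are continuous, and $s\mapsto a^*(s)+b^*(s)x$ is almost surely strictly increasing. In this model the condition on the means can be removed.

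**Theorem 3.4 (Classification).** *Let two environments follow (3.2) with the same $a^*$ and $b^*$. Let Assumption 2.2 hold, and let $\mathbb E e^{c|y|}<\infty$ in both environments for some $c>0$. The fits agree on a nonempty open subset of $(0,1)\times(0,\infty)$ if and only if at least one of the following holds:*

*(a) $b^*$ is constant;*

*(b) the two covariate laws are equal;*

*(c) both covariate laws are supported on the same two points.*

### 3.3 Exact Order of the Disturbance in Any Dimension

Let $\nu_1$ and $\nu_2$ be compactly supported laws of $x\in\mathbb R^p$. We call $\nu_2$ a *block reweighting* of $\nu_1$ if there is a direct sum decomposition $\mathbb R^p=E_1\oplus\dots\oplus E_k$ such that $\nu_1$ is carried by $\bigcup_jE_j$ and $\nu_2$ has a density with respect to $\nu_1$ that is a positive constant on each $E_j$. The case $k=1$ means that $\nu_2=\nu_1$. Another example is a change of group frequencies in a model fully interacted with group indicators.

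Let $\mathcal U$ be the open convex cone of vectors $u$ such that $u^\top x>0$ on both supports. For $u\in\mathcal U$, put

$$D_e(u)=\int\frac{xx^\top}{u^\top x}\,d\nu_e,\qquad \Gamma_e(u)=D_e(u)^{-1}\int\frac{xx^\top}{(u^\top x)^3}\,d\nu_e .$$

**Theorem 3.5.** *In environment $e\in\{1,2\}$, let $x\sim\nu_e$ and $y=\beta^*(U)^\top x$, where $U$ is uniform and independent of $x$, and $s\mapsto\beta^*(s)^\top x$ is strictly increasing. Consider the fit on all $p$ variables.*

*(i) If $\nu_2$ is a block reweighting of $\nu_1$, the fits agree at every $\tau$ and every $h>0$.*

*(ii) Let $\beta^*$ be twice continuously differentiable near $\tau$, with first derivative $u\in\mathcal U$ and second derivative $v$ at $\tau$. As $h\to0$,*

$$\beta^{(e)}(\tau,h)=\beta^*(\tau)+\tfrac12h^2\,\Gamma_e(u)v+o(h^2). \tag{3.3}$$

*If $\nu_2$ is not a block reweighting of $\nu_1$, then $\Gamma_1(u)v\ne\Gamma_2(u)v$ for Lebesgue-almost every $(u,v)\in\mathcal U\times\mathbb R^p$.*

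Expansion (3.3) is the known bias formula, specialized to this model. The new statement is the last one: the function $\Gamma_e$ determines the covariate law up to block weights. Hence the order $h^2$ in the near-invariance bound of Fu and Jiang is generically attained by the *difference* between environments.

## 4 Illustration

**Model 1.** Let $y=x_2+\varepsilon$ and $x_3=y+\eta$, where $x_2$, $\varepsilon$ and $\eta$ are independent centered normal variables and $\operatorname{Var}(\varepsilon)=1$. The variances of $(x_2,\eta)$ are $(1,1/2)$ in environment 1 and $(2,3/4)$ in environment 2. Assumptions 2.2, 3.1 and 3.2 hold. A cancellation example of this kind appears in Fan et al. (2024).

In both environments $\mathbb E[y\mid x_3]=0.8x_3$. The residual variances are $\sigma_1^2=0.4$ and $\sigma_2^2=0.6$. The child therefore gives an invariant conditional mean that predicts better than the parent, and no penalty on the invariance of the mean can exclude it.

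The smoothed quantile fit on $S=\{1,3\}$ is

$$\Phi^{-1}(\tau)\sqrt{\sigma_e^2+h^2}+0.8x_3,$$

which is invariant only at $\tau=1/2$. Thus $\mathcal T_h$ can be nonempty, and it can contain the median. Corollary 3.2 applies at the median as well.

This model also explains two of our conditions. Without the intercept, the fit $0.8x_3$ is invariant at every level. If the child is left unperturbed, the set $\{1,2,3\}$ is invariant at every level and has lower risk than the causal fit.

**Model 2.** Let $y=(1+x/2)\Phi^{-1}(U)$, which is the heteroscedastic part of Model 3 of Fu and Jiang. If $x\in\{-1,1\}$, as in their design, smoothing preserves invariance under any change of the two positive frequencies, by Theorem 3.4(c).

Now let $x$ be uniform on $\{-1,0,1\}$ in environment 1 and uniform on $\{-1,1\}$ in environment 2. Multiplying (3.3) by $u^\top D_e(u)=(1,0)$ shows that the intercept has bias $\tfrac12h^2\Phi^{-1}(\tau)\,\mathbb E(1+x/2)^{-1}+o(h^2)$. The two intercepts therefore differ by $h^2\Phi^{-1}(\tau)/18+o(h^2)$, although the conditional law of $y$ is unchanged.

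## 5 Conclusion

The level and the bandwidth affect invariant quantile regression in opposite ways. Under centered noise interventions in linear structural models, varying the level removes the cancellations that can defeat mean-based invariance. Smoothing makes the fit depend on the covariate law, so strongly that with one covariate and a nonconstant slope the fits determine the environment given its covariate mean.

Two questions remain open. We do not know whether Theorem 3.1 holds for interventions with nonzero mean. We also do not know whether, outside model (3.2), two-valued covariates are the only case of Theorem 3.3(b) in which the fits fail to determine the covariate mean.

## Supplementary Material

### A.1 Proof of Proposition 2.1

We have

$$\mathsf R_{h,\tau}(\beta)=\tau\,\mathbb E(y-\beta^\top x)+\mathbb E(\beta^\top x-y-hZ)_+. \tag{A.1}$$

Hence $r_S(\cdot,h)$ is a minimum of affine functions. It is concave, and $\mathbb E\{y-\beta_S(\tau,h)^\top x\}$ is a supergradient at $\tau$. For any intercept $a$,

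$$0\le r_S(\tau,h)\le\tau\,\mathbb E(y-a)+\mathbb E(a-y-hZ)_+ .$$

Letting $\tau\to0$ and then $a\to-\infty$ gives $r_S(0+,h)=0$. Integrating the supergradient proves (2.1).

For $h>0$, the fit is the unique vector supported in $S$ that solves

$$\mathbb E\big[x_S\{\Phi((\beta^\top x-y)/h)-\tau\}\big]=0. \tag{A.2}$$

Integration along a vertical segment gives $|\Phi(z)|\le1+|\operatorname{Im}z|\exp(-\operatorname{Re}(z^2)/2)$ for complex $z$. Let $z=(a+ib)/h$, where $a,b$ are real and $h$ lies in a small complex neighborhood of a positive number. Then $\operatorname{Re}(z^2)\ge ca^2-Cb^2$ for constants $c,C>0$. Hence $|\Phi(z)|\le C'e^{C'b^2}$ uniformly in $a$.

Take $b=(\operatorname{Im}\beta)^\top x$. For small $\operatorname{Im}\beta$, Assumption 2.2 gives an integrable bound, so the left side of (A.2) is analytic in $(\beta,\tau,h)$. Its Jacobian in $\beta_S$ is positive definite. The analytic implicit function theorem completes the proof. ∎

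### A.2 Proofs of Theorem 3.1 and Corollary 3.2

Construct both environments from the same $(U,W)$. Let $B^\circ$ be $B$ with the column of $y$ set to zero, and put $V^\circ=(\mathrm{Id}-B^\circ)^{-1}(\varepsilon+\zeta^{(e)})$. This deletes all edges leaving $y$.

The covariates $x^\circ$ of the modified model are functions of $(W,\zeta)$. By acyclicity, $y$ and all variables preceding it are unchanged. In particular, the parents of $y$ are functions of $(W,\zeta)$. Therefore $\beta^*(\tau)^\top x$ is the unique $\tau$-quantile of $y$ given $(W,\zeta)$.

**Lemma A.1.** *For all $\beta$ and $h\ge0$, we have $\mathsf R^{(2)}_{h,\tau}(\beta)\ge\mathsf R^{(1)}_{h,\tau}(\beta)$. Define $c$ by $c_y=1$ and $c_j=-\beta_j$ for $j\ge2$, and let $w^\top=c^\top(\mathrm{Id}-B)^{-1}$. Suppose that the two risks are equal.*

*(a) If $h>0$, then $w_{\mathcal I}=0$ almost surely.*

*(b) If $h>0$, or if $h=0$ and Assumption 3.2 holds, then $\beta^\top x=\beta^\top x^\circ$ almost surely in both environments.*

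*Proof.* The residual is $y-\beta^\top x=w^\top(\varepsilon+\zeta^{(e)})-\beta_1$. Conditionally on $(U,W)$, the first residual is a constant, and the second is that constant plus the centered variable $w^\top\zeta$. Jensen's inequality gives the risk inequality.

If $h>0$, the loss is strictly convex. Equality then forces $w^\top\zeta=0$ almost surely, and Assumption 3.1(c) gives (a).

If $h=0$, Jensen's inequality is strict whenever the second residual takes both signs with positive conditional probability. By Assumption 3.2, equality forces $w_j=0$ almost surely for every child $j$. For $h>0$, the same conclusion follows from (a).

In both cases $w^\top B=w^\top B^\circ$, so $w^\top(\mathrm{Id}-B^\circ)=c^\top$. Consequently $c^\top V=w^\top(\varepsilon+\zeta^{(e)})=c^\top V^\circ$. Since $y^\circ=y$, this proves (b). ∎

*Proof of Theorem 3.1(i).* The conditional quantile minimizes the check risk among all functions of $(W,\zeta)$. This proves the first statement.

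Suppose that $\Delta_S(\tau,0)=0$, which by (3.1) follows from invariance at all $s<\tau$. Let $\beta'$ be any minimizer in environment 2. By Lemma A.1,

$$r_S^{(1)}\le\mathsf R^{(1)}_{0,\tau}(\beta')\le\mathsf R^{(2)}_{0,\tau}(\beta')=r_S^{(2)}=r_S^{(1)} .$$

Thus $\beta'$ minimizes both risks, and these risks are equal. By Lemma A.1(b), $\beta'^\top x$ is a function of $(W,\zeta)$. It follows that $r_S^{(e)}\ge\mathsf R^{(e)}_{0,\tau}(\beta^*(\tau))$ for both $e$, which gives the inequality.

If $\beta$ attains equality, it is a minimizer in environment 2, so we may take $\beta'=\beta$. Uniqueness of the conditional quantile gives $\beta^\top x=\beta^*(\tau)^\top x$ almost surely. Assumption 2.1 then gives $\beta=\beta^*(\tau)$.

*Construction of $\mathcal T_h$.* By analyticity, the set of levels at which $S$ is invariant is either discrete or all of $(0,1)$. Call $S$ *persistent* in the second case. Let $\mathcal T_h$ be the union of these sets of levels over the finitely many nonpersistent $S$. If $S$ is persistent, (3.1) shows that its fit has equal risks in the two environments. Lemma A.1(a) and (b) therefore apply to its fit at every level.

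*Proof of (ii).* Let $\varepsilon_y=\beta_1^*(U)$. Let $\beta_h^*$ have the causal slopes, and let its intercept be the $\tau$-quantile of $\varepsilon_y+hZ$. Then $\beta_h^{*\top}x$ is the unique $\tau$-quantile of $y+hZ$ given $(W,\zeta)$. Its penalty vanishes, so its criterion value is $R^*:=\mathsf R_{h,\tau}(\beta_h^*)$.

Take $\beta\ne\beta_h^*$ and $S=\{1\}\cup\operatorname{supp}(\beta)$.

If $S$ is persistent, its fitted value is a function of $(W,\zeta)$. The pooled risk of its fit is then at least $R^*$, with equality only if the fit is $\beta_h^*$. The fit uniquely minimizes the pooled risk on $S$, so $\mathsf Q_{h,\tau}(\beta;\gamma)>R^*$.

If $S$ is not persistent and $\tau\notin\mathcal T_h$, then $\mathsf J_S$ is continuous and positive on vectors supported in $S$. It is therefore bounded away from zero on the compact set of such vectors with $\mathsf R_{h,\tau}\le R^*$. For large $\gamma$, we get $\mathsf R_{h,\tau}+\gamma\mathsf J_S>R^*$ on all vectors supported in $S$. There are finitely many $S$, so $\beta^*_h$ is the unique minimizer.

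Now let $\mathcal I=\{2,\dots,p\}$ and let $S$ be persistent. Only the coordinate $w_y$ can be nonzero. The identity $w^\top(\mathrm{Id}-B)=c^\top$ then gives $w_y=1$ and shows that the fitted slopes are the causal ones at every level. As the level varies, the intercept ranges over $\mathbb R$. Hence (A.2) gives

$$\mathbb E\big[(x_j-\mathbb Ex_j)\,\Phi((a-\varepsilon_y)/h)\big]=0\qquad\text{for all }a\in\mathbb R,\ j\in S.$$

Gaussian convolution is injective on finite signed measures. Thus $\mathbb E[x_j\mid\varepsilon_y]=\mathbb Ex_j$ in each environment, and no $j\in S$ is endogenous at any level. A set containing an endogenous variable is therefore nonpersistent, and the last claim follows by compactness.

*Proof of (iii).* It suffices to show that no set is persistent. Suppose that $S$ is, and let $\beta$ be its fit at some level. Put $\xi=x^{(2)}-x^{(1)}$. By Lemma A.1(a), the two residuals coincide. Together with Lemma A.1(b), this gives

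$$\beta^*(U)^\top\xi=y^{(2)}-y^{(1)}=\beta^\top\big(x^{\circ(2)}-x^{\circ(1)}\big).$$

The right side and the parent coordinates of $\xi$ are functions of $(W,\zeta)$, which is independent of $U$. By continuity of $\beta^*$, we obtain $v^\top\xi=0$ almost surely for every $v=\beta^*(s)-\beta^*(s')$.

Choose $v$ with a nonzero slope, and let $j$ be the last covariate in the causal order with $v_j\ne0$. Then $j\in\mathcal I$. Given $W$, the variable $v^\top\xi$ is a linear form in $\zeta$. Its coefficient on $\zeta_j$ is $v_j$, because $(\mathrm{Id}-B)^{-1}$ is unit lower triangular. This contradicts Assumption 3.1(c). ∎

*Proof of Corollary 3.2.* Smoothing changes the loss by at most $h_n$. By the strong law and convexity, the empirical risks converge almost surely, locally uniformly, to the coercive functions $\mathsf R^{(e)}_{0,\tau}$. Hence their minima converge, and so do their minimizers when the limiting minimizer is unique.

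The selection criterion therefore converges to $r_S^{(2)}(\tau,0)+\gamma\Delta_S(\tau,0)$, where $\Delta_S\ge0$ by Lemma A.1. The set formed by the intercept and the parents has limiting value $\mathsf R^{(2)}_{0,\tau}(\beta^*(\tau))$. For large $\gamma$, every $S$ with $\Delta_S>0$ has a larger value. By the proof of (i), so does every $S$ with $\Delta_S=0$, unless $\beta^*(\tau)$ is its unique minimizer in environment 2. Eventually $\hat S$ is a set of this last kind. ∎

### A.3 Proof of Theorem 3.3

The following lemma is classical, and we include a short proof.

**Lemma A.2.** *Let $N(a,t)$ be a real analytic solution of $\partial_tN=\frac12\partial_a^2N$ on $\mathbb R\times(0,\infty)$. If the set $\{N=\partial_aN=0\}$ has an accumulation point in this domain, then $N\equiv0$.*

*Proof.* Translate the accumulation point to the origin, and suppose that $N\not\equiv0$. Give $a^it^j$ the weight $i+2j$. The nonzero Taylor part of lowest weight $k$ solves the heat equation, and $k\ge2$. Such a polynomial is determined by its coefficient of $a^k$. It is therefore a nonzero multiple of the heat polynomial $v_k$, where

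$$v_0=1,\qquad v_1=a,\qquad v_{j+1}=av_j+jt\,v_{j-1},\qquad\partial_av_j=jv_{j-1}.$$

Let $(a_n,t_n)\to0$ be nonzero points of the set, and put $\lambda_n^2=a_n^2+|t_n|$. Along a subsequence, $(a_n/\lambda_n,t_n/\lambda_n^2)$ converges to a point $(\alpha,\sigma)\ne0$. Dividing $N$ by $\lambda_n^k$ and $\partial_aN$ by $\lambda_n^{k-1}$ shows that $v_k=v_{k-1}=0$ at this point. If $\sigma\ne0$, the recurrence gives $v_0=0$. If $\sigma=0$, then $\alpha^k=0$. Both are impossible. ∎

By Proposition 2.1, the fits agree for all $\tau$ and all $h>0$. Fix $h_0>0$.

*Case 1: $b(\cdot,h_0)$ is a constant $b$.* Put $\eta=y-bx$. By (A.2), the common intercept is the quantile function of $\eta+h_0Z$ in each environment. The law of $\eta$ is therefore common. The second equation in (A.2) gives $\mathbb E[(x-\mathbb Ex)\Phi((a-\eta)/h_0)]=0$ for all real $a$, so $\mathbb E[x\mid\eta]=\mathbb Ex$.

Conversely, under these two conditions, the slope $b$ and the $\tau$-quantile of $\eta+hZ$ solve (A.2) for every $(\tau,h)$. This proves (a) and its converse.

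*Case 2: $b(\tau_1,h_0)<b(\tau_2,h_0)$ for some $\tau_1,\tau_2$.* Let $\nu=\sum_ec_e\mu^{(e)}$, with $c_e$ as in (b), and define

$$N_b(a,t)=\int\mathbb E\big(a+bx-y-\sqrt t\,Z\big)_+\,\nu(dx,dy).$$

For fixed $b$, this function solves the heat equation. Its second derivative in $a$ is the Gaussian convolution of the image $\nu_b$ of $\nu$ under $(x,y)\mapsto y-bx$. That convolution is real analytic for $t>0$, and by the heat equation so is $N_b$.

We claim that $N_b=\partial_aN_b=0$ when $(a,b,t)=(a(\tau,h),b(\tau,h),h^2)$. First, (A.2) gives $\partial_aN_b=\tau\sum_ec_e=0$. Second, (A.1) and (2.1) give

$$N_b=\sum_ec_e\int_0^\tau\Big[a(\tau,h)-a(s,h)+\{b(\tau,h)-b(s,h)\}\,\mathbb Ex^{(e)}\Big]ds=0 .$$

Fix $b$ strictly between $b(\tau_1,h_0)$ and $b(\tau_2,h_0)$. For every $h$ near $h_0$, some $\tau$ between $\tau_1$ and $\tau_2$ satisfies $b(\tau,h)=b$, and the corresponding intercepts are bounded. Thus $N_b$ has infinitely many double zeros in a compact set. Lemma A.2 gives $N_b\equiv0$, and hence $\nu_b=0$.

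It follows that $\hat\nu(s,\theta)=\int e^{i(sx+\theta y)}d\nu$ vanishes at $s=-\theta b$ for all $b$ in an interval. By Assumption 2.2, $\hat\nu$ is entire in $s$. It therefore vanishes for all $s$ when $\theta\ne0$, and everywhere by continuity. Hence $\nu=0$. ∎

### A.4 Proof of Theorem 3.4

Condition (b) is trivially sufficient, and (a) is sufficient by Theorem 3.3. Under (c), the fit interpolates the two conditional $\tau$-quantiles of $y+hZ$, whatever the frequencies.

For necessity, apply Theorem 3.3. Suppose first that its case (a) holds. Jensen's inequality conditional on $y-bx$ shows that the unsmoothed risk has a minimizer with slope $b$. The unique minimizer is $(a^*(\tau),b^*(\tau))$, so $b^*\equiv b$. In its case (b), equal covariate means imply equal laws.

It remains to treat case (b) when $b^*$ is nonconstant and $\mathbb Ex^{(1)}\ne\mathbb Ex^{(2)}$. We derive (c) by expanding the fit as $h\to\infty$.

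*Step 1: a space of polynomials.* Subtract the common affine function $\mathbb E[y\mid x]$ from $y$. Then $\mathbb E[y\mid x]=0$, and $q(x)=\mathbb E[y^2\mid x]$ is a common quadratic with leading coefficient $\operatorname{Var}b^*(U)>0$.

Let $\Pi_e$ be the $L^2(\mu^{(e)})$ projection onto the affine functions of $x$. Let $\mathcal C$ be the linear space of polynomials $F(x,y)$ with $\Pi_1F=\Pi_2F$. It contains $1$, $x$, $y$ and $xy$.

Some $\Pi_ey^k$ is nonconstant. Otherwise $\operatorname{Cov}(x,y^k)=0$ for all $k$, and the exponential moment gives $\mathbb E[x\mid y]=\mathbb Ex$. The fitted slope would then be zero, contrary to case (b). Let $m\ge1$ be the least integer such that $\Pi_ey^{m+1}$ is nonconstant for some $e$.

*Step 2: the expansion.* Put $\delta=1/h$ and $z=\Phi^{-1}(\tau)$, and write the common fit as $hz+L(x)$. Equation (A.2) becomes $\Pi_e\psi_\delta(y-L)=0$, where

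$$\psi_\delta(w)=\int_0^w\frac{\phi(z-\delta v)}{\phi(z)}\,dv=\sum_{k\ge0}\delta^kH_k(z)w^{k+1},\qquad H_k=\frac{\mathrm{He}_k}{(k+1)!},$$

and $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$. For $|\delta|\le1$, all derivatives of $\psi_\delta(w)$ in $(\delta,w)$ grow at most polynomially in $w$. At $\delta=0$, the equation reads $L=0$.

By the implicit function theorem, $L$ is smooth in $\delta$ near zero. Its Taylor series is $\sum_{n\ge1}\delta^nL_n$, where each $L_n$ is affine in $x$ and common to both environments. Writing $[\delta^j]$ for the coefficient of $\delta^j$, we obtain

$$L_n=\Pi_eF_n,\qquad F_n=\sum_{k=1}^nH_k(z)\,[\delta^{n-k}](y-L)^{k+1}.$$

Hence $F_n\in\mathcal C$ for every real $z$.

*Step 3: $x^2$ and $x^3$ belong to $\mathcal C$.* By induction, $L_1,\dots,L_{m-1}$ do not depend on $x$, and for $n\le m$ the polynomial $F_n$ equals $H_ny^{n+1}$ plus lower powers of $y$. Thus $y^k\in\mathcal C$ for $k\le m+1$, and $L_m$ has slope $\kappa H_m(z)$ for a constant $\kappa\ne0$. Since $\Pi_ey^2=\Pi_eq(x)$, we also have $x^2\in\mathcal C$.

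Next, $F_{m+1}-H_{m+1}y^{m+2}$ lies in the span of $1,y,\dots,y^{m+1}$ and $xy$. Therefore $y^{m+2}\in\mathcal C$.

In $F_{m+2}$, only the terms $k=1$ and $k=2$ involve $x$. The first lies in the span of $1,x,x^2,y,xy$. The second involves $x$ only through $-3H_2y^2L_m$. Consequently,

$$H_{m+2}(z)\,y^{m+3}-3\kappa H_2(z)H_m(z)\,xy^2\in\mathcal C\qquad\text{for all }z.$$

The polynomials $\mathrm{He}_{m+2}$ and $\mathrm{He}_2\mathrm{He}_m$ are monic, and their coefficients of $z^m$ differ by $2m$. They are therefore linearly independent, which gives $xy^2\in\mathcal C$. Since $\Pi_e(xy^2)=\Pi_e(xq(x))$, we obtain $x^3\in\mathcal C$.

*Step 4: conclusion.* The monic quadratic $\pi=x^2-\Pi_ex^2$ is the same in both environments, and $x\pi\in\mathcal C$. The common projection of $x\pi$ is an affine function whose mean is $\mathbb E[x\pi]=0$ in each environment. It vanishes at the two distinct points $\mathbb Ex^{(1)}$ and $\mathbb Ex^{(2)}$, so it is zero. Hence $\mathbb E\pi^2=\mathbb E[x^2\pi]=0$ in both environments, and both covariate laws are carried by the two roots of $\pi$. ∎

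### A.5 Proof of Theorem 3.5

*Part (i).* The left side of (A.2) is a sum over blocks, and the $j$th term lies in $E_j$. Since the decomposition is direct, the sum vanishes exactly when each term does. This condition is unaffected by positive block weights.

*Expansion (3.3).* Near $\beta^*(\tau)^\top x$, the conditional distribution function $F(\cdot\mid x)$ is the inverse of $s\mapsto\beta^*(s)^\top x$. It is twice continuously differentiable there, uniformly on the compact supports. Its first two derivatives at that point are $1/u^\top x$ and $-v^\top x/(u^\top x)^3$.

The gradient of the risk is $\mathbb E[x\{F(\beta^\top x-hZ\mid x)-\tau\}]$. Taylor's theorem and the Gaussian tail bound give, uniformly over bounded $d$,

$$h^{-2}\nabla\mathsf R^{(e)}_{h,\tau}\big(\beta^*(\tau)+h^2d\big)\longrightarrow D_e(u)\big\{d-\tfrac12\Gamma_e(u)v\big\}.$$

The centered and rescaled risks are convex functions of $d$, and they converge to a strictly convex quadratic. Their minimizers therefore converge, which proves (3.3).

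*The function $\Gamma_e$ determines $\nu_e$ up to block weights.* Both $\Gamma_e$ are analytic on the connected set $\mathcal U$. It suffices to show that $\Gamma_1\equiv\Gamma_2$ implies a block reweighting, since a nonzero analytic function has a null zero set.

Fix $w\in\mathbb R^p$, and take $u=w+(\lambda,0,\dots,0)^\top$ with $\lambda$ large. Since $x_1=1$, we have $u^\top x=\lambda+w^\top x$. Writing $\Gamma$ for the common function, we get

$$\partial_\lambda^2D_e=2D_e\Gamma,\qquad\Gamma=\lambda^{-2}\{\mathrm{Id}+O(\lambda^{-1})\}.$$

Let $\Sigma_e=\int xx^\top d\nu_e$, $C=\Sigma_2\Sigma_1^{-1}$ and $M=D_2-CD_1$. Then $\partial_\lambda^2M=2M\Gamma$. The choice of $C$ cancels the term in $\lambda^{-1}$, so $M$ has a convergent expansion $\sum_{k\ge2}M_k\lambda^{-k}$. A first nonzero coefficient would satisfy $k(k+1)M_k=2M_k$, which is impossible for $k\ge2$. Hence $M=0$, that is,

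$$\int xx^\top(w^\top x)^n\,d\nu_2=C\int xx^\top(w^\top x)^n\,d\nu_1\qquad\text{for all }w\text{ and all }n\ge0.$$

Take first columns. Powers of linear forms span the polynomials, and the supports are compact, so $x\,\nu_2(dx)=Cx\,\nu_1(dx)$. The first coordinate shows that $\nu_2=g\nu_1$, where $g(x)=(Cx)_1$. Therefore $Cx=g(x)x$ for $\nu_1$-almost every $x$.

Thus $\nu_1$ is carried by eigenspaces of $C$, and on each of them $g$ equals the eigenvalue. These eigenvalues are positive, because $g\ge0$ and $C$ is invertible. The eigenspaces are linearly independent, and they span $\mathbb R^p$ by Assumption 2.1. Hence $\nu_2$ is a block reweighting of $\nu_1$. ∎
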